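# A uniform bound on the number of stages in information-based approximations of convex stochastic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn's stage-aggregation scheme bounds a convex stochastic optimization problem in continuous time by two problems with finitely many stages. We ask how many stages are needed when their positions may be adapted to the problem. We consider bounded decisions, deterministic convex constraints with linear dynamics, separable penalized random constraints, and martingale data with a right-continuous filtration. We show that the gap between the bounds can be reduced to a fraction ε of the cost range, plus a tail term for unbounded data, with a number of stages that depends only on ε and on the dimensions of the decisions and the data. No constraint qualification and no continuity in time are required, and the grid of the upper bound can be chosen before the law of the data is known. The number of stages must grow superpolynomially with the decision dimension, even for scalar data. We also show that the upper bounds can fail to converge along prescribed grids, and we give a sharp condition on the filtration under which they converge.

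**Key words.** Stochastic optimization, stage-aggregation, bounds, delayed information, convex control systems

## 1 Introduction

Kuhn [10] approximates a convex stochastic optimization problem in continuous time by changing the moments at which data are revealed. Postponing every observation to the next point of a finite grid gives an upper bound on the minimum. Advancing it to the previous point gives a lower bound. The scheme is useful when a coarse grid suffices, but [10] gives no estimate of the size of the grid. The usual ingredients of such an estimate are missing, because the problem class allows measurable coefficients, state constraints without interior points, and singular equality constraints. We ask whether the number of stages can nevertheless be bounded *in terms of the dimensions alone*, if their positions are adapted to the problem.

Our main result, Theorem 6.4, says that it can. Suppose that the data form a martingale with a right-continuous filtration, and measure the error relative to the range of the penalized cost. Then a number of stages depending only on the accuracy and the dimensions suffices, apart from a tail term that vanishes for bounded data. The grid of the upper bound depends on the coefficients and on a truncation radius, but not on the law of the data. The lower bound uses one more point shortly after each grid point, and only this short distance depends on the law. Our bound on the number of stages is far too large for computation. Some growth is unavoidable: with $n$ decision variables and one random parameter, $\exp(\Omega(n^{1/3}))$ stages can be necessary at a fixed accuracy.

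The positions of the stages matter. Example 3.1 satisfies all assumptions of [10], yet its upper bounds on dyadic grids do not converge. Thus Theorem 7.7(i) of [10] needs an additional hypothesis, which we identify in Theorem 7.1. (All references to [10] are to the preprint of October 30, 2008.)

Aggregation bounds in discrete time were developed in [3, 9, 16]. The choice of a limited number of revision times is treated as an optimization problem in [2, 6]. Scenario-dependent revisions of binary decisions are studied in [15], where the relative loss can be arbitrarily large. For controlled diffusions, piecewise constant policies converge at a known rate [4], with constants that depend on the regularity of the coefficients. We know of no earlier bound on the number of stages that is uniform over the constraints and the law.

The proof rests on a deterministic tracking theorem for convex control systems, which also applies to discrete-time problems of any horizon. It borrows two ideas. Small displacements are matched by a variant of the extremal shift rule of Krasovskii and Subbotin [8], and time is decomposed in the manner of Simon's factorization forests [13].

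Section 2 introduces convex systems, and Section 3 specifies the optimization problem. Section 4 separates the slow directions of a system from the fast ones. Section 5 uses this separation to prove the tracking theorem. Section 6 derives the bound on the number of stages, and Section 7 treats convergence along prescribed grids. The lower estimate is proved in Appendix A.

## 2 Preliminaries

In Sections 2, 4 and 5, intervals consist of integers.

**Definition 2.1.** A *convex system* of dimension $n$ on $I=[s,t]$ is a nonempty compact convex set $K\subset(\mathbb R^n)^I$ with the following property. If $y,z\in K$ and $y_u=z_u$, then the sequence that equals $y$ up to time $u$ and $z$ afterwards belongs to $K$.

The elements of $K$ are called *paths*. We put $K_u=\{z_u:z\in K\}$ and let $\|\cdot\|_u$ be the norm with unit ball $K_u-K_u$ on the span of this set. The restriction of $K$ to a subinterval is a convex system with the same sets $K_u$.

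We use the classical fact [12] that the centroid $o$ of a compact convex set $A\subset\mathbb R^n$ satisfies
$$o-\tfrac1n(A-o)\subset A,\qquad\text{and hence}\qquad o+\tfrac1{n+1}(A-A)\subset A. \tag{2.1}$$

A *pseudo-path* $y$ consists of points $y_u^-,y_u^+\in K_u$ such that each pair $(y_{u-1}^+,y_u^-)$ is a step of some path. Its *jump* at $u$ is $y_u^+-y_u^-$. Pseudo-paths form a convex set, and those without jumps are paths.

**Definition 2.2.** Let $\{s,t\}\subset S\subset I$, and let $\downarrow\! u$ be the last point of $S$ not exceeding $u$. A *follower* with grid $S$ is a Borel map that assigns a pseudo-path $y$ to every path $z$, called the *leader*, in such a way that

1. $y_s^-=z_s$ and $y_t^+=z_t$;
2. $y$ has no jumps outside $S$;
3. $y_u^\pm$ depends only on $(z_v)_{v\le\downarrow u}$.

Its *defect* is $\sum_u\sup_z\|y_u^+-y_u^-\|_u$.

Followers on adjacent intervals can be concatenated, and the resulting defect is at most the sum of their defects. A single step has a follower of defect zero. Whenever we choose an object below, we choose from a nonempty compact set that depends in a Borel way on the available data. We tacitly use a Borel selection [7, Theorem 18.18].

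**Lemma 2.3.** *Let $\delta_u\ge0$ and $\lambda=(n+1)\sum_u\delta_u$. For every pseudo-path $y$ whose jump at $u$ has norm at most $\delta_u$, there is a pseudo-path $w$ such that $(y+\lambda w)/(1+\lambda)$ is a path. Moreover, $w_u^\pm$ depends only on the jumps of $y$ up to time $u$.*

*Proof.* For each $u$ with $\delta_u>0$, let $w^u$ follow a fixed path to the centroid of $K_u$. There it jumps by $-(y_u^+-y_u^-)/((n+1)\delta_u)$, which is possible by (2.1), and then it continues along a path. Set $\lambda w=(n+1)\sum_u\delta_uw^u$. All jumps cancel. □

## 3 Problem formulation

Let $\mathcal K$ be the set of all $x\in L^2([0,T];\mathbb R^n)$ that satisfy, for almost every $t$,
$$x_t\in\Gamma(t),\qquad W_1(t)x_t+z_t(x)=h(t),\qquad\text{where}\quad z_t(x)=\int_0^tW_2(s)x_s\,ds. \tag{3.1}$$
The data process $\boldsymbol\zeta=(\boldsymbol\eta,\boldsymbol\xi)$ takes values in $\mathbb R^d$ and generates the filtration $\mathbb F=\{\mathcal F_t\}$. Random objects appear in boldface, and all σ-algebras are completed by the null sets. For a filtration $\mathbb G$, let $X(\mathbb G)$ be the set of measurable $\mathbb G$-adapted processes with paths in $\mathcal K$. Given a penalty vector $\pi\ge0$, put
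$$g(x,\zeta,t)=c(x,\eta,t)+\pi\cdot[f(x,\xi,t)]^+ .$$
The penalized problem of [10, § 4] has the optimal value
$$V=\inf_{\boldsymbol x\in X(\mathbb F)}G(\boldsymbol x),\qquad G(\boldsymbol x)=\mathrm E\int_0^Tg(\boldsymbol x_t,\boldsymbol\zeta_t,t)\,dt .$$
With $|f|$ taken componentwise, define
$$\psi(u,v)=\sup\{|c(x,\eta,t)|+\pi\cdot|f(x,\xi,t)|:\ t\in[0,T],\ x\in\Gamma(t),\ |\eta|\le u,\ |\xi|\le v\}.$$
We impose two conditions, which follow from (C1)–(C5) in [10].

**(A1)** The function $c$ is convex in $x$ and concave in $\eta$. Moreover, $f=f_1(x,t)+f_2(\xi,t)$ is componentwise convex in $x$ and $\xi$. Both functions are finite and Borel, and $\psi$ is finite. The maps $\Gamma,W_1,W_2,h$ are Borel and bounded, $\Gamma$ has compact convex values, and $\mathcal K\ne\emptyset$.

**(A2)** The process $\boldsymbol\zeta$ is a martingale with right-continuous paths having left limits, and $\boldsymbol\Psi=\psi(\sup_t|\boldsymbol\eta_t|,\sup_t|\boldsymbol\xi_t|)$ is integrable.

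A *grid* is a finite set $S\subset[0,T]$ containing $0$ and $T$. Let $\downarrow\! t$ and $\uparrow\! t$ be the nearest grid points below and above $t$, and put $\mathbb G^\downarrow=\{\mathcal F_{\downarrow t}\}$ and $\mathbb G^\uparrow=\{\mathcal F_{\uparrow t}\}$. The aggregated problems have the values
$$\overline V(S)=\inf_{\boldsymbol x\in X(\mathbb G^\downarrow)}\mathrm E\int_0^Tc(\boldsymbol x_t,\boldsymbol\eta_{\downarrow t},t)+\pi\cdot[f(\boldsymbol x_t,\boldsymbol\xi_{\uparrow t},t)]^+\,dt,$$
$$\underline V(S)=\inf_{\boldsymbol x\in X(\mathbb G^\uparrow)}\mathrm E\int_0^Tc(\boldsymbol x_t,\boldsymbol\eta_{\uparrow t},t)+\pi\cdot[\mathrm E(f(\boldsymbol x_t,\boldsymbol\xi_{\downarrow t},t)\mid\mathcal F_{\downarrow t})]^+\,dt .$$
Jensen's inequality gives $\underline V(S)\le V\le\overline V(S)$. For Markov data, these values do not change if $\boldsymbol\zeta$ is observed only at the grid points. Both facts are proved in [10, Theorem 6.3 and (6.2)]. All three infima are attained, since the feasible sets are weakly compact in $L^2$ and the objectives are convex and strongly continuous on them.

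The set $\mathcal K$ is weakly compact, and two of its elements can be concatenated at any time at which their states $z_t$ agree. Thus the states at finitely many times form a convex system of dimension $n$. We shall use Lemma 2.3 in the following form. Suppose that a control $x$ is pieced together from elements of $\mathcal K$, with state jumps of norm at most $\delta_u$ at the junctions. Then
$$(x+\lambda x')/(1+\lambda)\in\mathcal K, \tag{3.2}$$
where $x'_t\in\Gamma(t)$ depends only on the jumps up to time $t$.

**Example 3.1.** Let $n=1$, $\Gamma=[-1,1]$, $h=0$, and
$$W_1(t)=(t-t_0)^+,\qquad W_2(t)=-1_{\{t>t_0\}} . \tag{3.3}$$
Then (3.1) says that $z_t(x)/(t-t_0)$ has derivative zero, so $x$ is constant on $(t_0,T]$. Take $T=1$, $t_0=1/3$, $c=x\eta$ and $f=0$. Let $\boldsymbol\eta$ jump from $0$ to a random sign at time $t_0$. Conditions (C1)–(C5) of [10] hold, and $V=-2/3$. On every dyadic grid, however, the constant must be chosen before the jump is seen, so $\overline V(S)=0$.

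This contradicts [10, Theorem 7.7(i)]. The proof of Proposition 7.1(ii) there establishes density of the unconstrained policy spaces, which does not imply density of the constrained sets.

The lower bound has a different weakness. Given any grid, let $\boldsymbol\eta$ jump instead at the first grid point after $t_0$. Then $V=0$ and $\underline V(S)=-2/3$. Hence no fixed grid gives a good lower bound for all laws.

## 4 Frames

We return to a convex system of dimension $n$. A frame describes directions in which the state can be held fixed and in which no path can travel far.

**Definition 4.1.** An *$(r,L)$-frame* on an interval $I$ consists of an affine map $\gamma$ from the Euclidean unit ball of $\mathbb R^r$ to the paths on $I$, and of affine maps $p_u:\mathbb R^n\to\mathbb R^r$, such that

1. $p_u(\gamma_u(a))=a$ for all $u$ and $a$;
2. for every path $z$, the sequence $p_u(z_u)$ has supremum norm and total variation at most $L$.

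Frames restrict to subintervals. Every interval has a frame with $r=0$, and none has a frame with $r=n+1$.

Fix an $(r,L)$-frame and a number $\mu\in(0,1)$. For a path $z$ and an *offset* $e\in\mathbb R^r$ with $|e|\le\mu$, define
$$\bar z_u=(1-\mu)p_u(z_u),\qquad [z,e]=(1-\mu)z+\mu\gamma(e/\mu).$$
Thus $[z,e]$ is a path, and $p_u([z,e]_u)=\bar z_u+e$. We say that $z$ is *$\rho$-near $\alpha$* on an interval if $|\bar z_u-\alpha|\le\rho$ throughout it.

The next lemma shows that all remaining directions are fast unless the frame can be enlarged.

**Lemma 4.2.** *For every $\delta\in(0,1)$ there is $L'=L'(n,L,\delta)$ with the following property. Let $B=[s,t]$, $s<t$, be a subinterval without an $(r+1,L')$-frame. Let $y$ be $\rho$-near $\alpha$ and $z$ be $\rho$-near $\alpha'$ on $B$. Suppose that $|e|\le\mu$, and that $e^*=e+\alpha-\alpha'$ satisfies $|e^*|+2\rho\le\mu$. Then there are a path $w$ and an offset $e'$ such that*
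$$|e'-e^*|\le2\rho,\qquad \|w_s-[y,e]_s\|_s+\|w_t-[z,e']_t\|_t\le\delta .$$

*Proof.* We assume that the conclusion fails and construct a frame. Write $Y=[y,e]$ and $Z=[z,e^*]$, and call $e'$ admissible if $|e'-e^*|\le2\rho$.

The pairs $(w_s-Y_s,\,w_t-[z,e']_t)$ form a compact convex set that misses the ball of radius $\delta$. By separation, there are linear functions $q_s,q_t$, with oscillation at most $1$ on $K_s$ and $K_t$ respectively, such that
$$q_s(w_s)-q_t(w_t)+q_t([z,e']_t)-q_s(Y_s)\ge\delta$$
for all paths $w$ and all admissible $e'$. Add constants so that $q_s(Y_s)=0$ and $\min_w\{q_s(w_s)-q_t(w_t)\}=0$. Then $q_t([z,e']_t)\ge\delta$ and $q_t(Y_t)\le0$. Hence $|q_s|\le1$ on $K_s$ and $|q_t|\le1$ on $K_t$.

Next we find affine functions $q_u$, $s<u<t$, such that $q_u(w_u)$ is nonincreasing along every path. Suppose that $q_{u-1}(w_{u-1})\ge q_t(w_t)$ for all paths. On $K_u$, the function $a\mapsto\min\{q_{u-1}(w_{u-1}):w_u=a\}$ is finite and convex, while $a\mapsto\max\{q_t(w_t):w_u=a\}$ is finite and concave. By concatenation, the first dominates the second. Therefore an affine function $q_u$ lies between them [11, Theorem 31.1], and the induction continues. Monotonicity yields, for all $u\in B$ and all admissible $e'$,
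$$|q_u|\le1\ \text{ on }K_u,\qquad q_u(Y_u)\le0,\qquad q_u([z,e']_u)\ge\delta .$$

Extend $\gamma_u$ affinely to $\mathbb R^r$ and put $\tilde q_u=q_u-q_u\circ\gamma_u\circ p_u$. This function vanishes on the range of $\gamma_u$, so $\tilde q_u([z,e']_u)$ does not depend on $e'$. For the admissible choice $e'=e+\bar y_u-\bar z_u$, the points $[z,e']_u$ and $Y_u$ have the same image under $p_u$. It follows that
$$\omega_u:=\tilde q_u(Z_u)-\tilde q_u(Y_u)\ge\delta .$$

For $(a,b)$ in the unit ball of $\mathbb R^{r+1}$, define the path
$$\gamma'(a,b)=\tfrac12\gamma(a)+\tfrac{1+b}4Z+\tfrac{1-b}4Y .$$
Let $P_u=(p_u,\tilde q_u)$. The affine map $A_u=P_u\circ\gamma'_u$ has the linear part
$$\begin{pmatrix}\frac12\,\mathrm{Id}&\frac14\,(p_u(Z_u)-p_u(Y_u))\\[2pt]0&\frac14\,\omega_u\end{pmatrix},$$
and is therefore invertible. Set $p'_u=A_u^{-1}\circ P_u$, so that $p'_u\circ\gamma'_u$ is the identity.

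The values of $q_u\circ\gamma_u$ at the origin and at the coordinate vectors are monotone in $u$ and bounded by $1$. Hence the coefficients of $q_u\circ\gamma_u$ have bounded supremum and variation. The same follows for $P_u(w_u)$ along any path $w$, and for the coefficients of $A_u$. Since $\omega_u\ge\delta$, it also holds for the coefficients of $A_u^{-1}$ and for $p'_u(w_u)$. All these bounds depend only on $n,L,\delta$. Thus $(\gamma',p')$ is an $(r+1,L')$-frame for a suitable $L'$. □

We call an interval with at least one step *mixing* if it has no $(r+1,L')$-frame. An interval that contains a mixing interval is mixing. In the situation of Lemma 4.2, we say that one *passes* from $[y,e]$ to $[z,e']$ by jumping to $w$ at time $s$ and leaving it at time $t$.

A passage requires $z$ to be known at time $s$. The next lemma allows $z$ to be revealed gradually.

**Lemma 4.3.** *Let $[u_{i-1},u_i]$, $i=1,\dots,k$, be mixing intervals with union $W$. Let $y$ be $\theta$-near $\alpha$ on $W$. Suppose that $|e|\le\mu$, and that $e^*=e+\alpha-\alpha'$ satisfies $|e^*|+2k\theta\le\mu$. There is a rule that starts at $[y,e]_{u_0}$, observes a path $z$ without delay, and either stops at some $u_i$ or ends at $[z,e']_{u_k}$ with $|e'-e^*|\le2k\theta$. It does not stop if $z$ is $\theta$-near $\alpha'$ on $W$. It jumps only at the times $u_i$, by at most $2\delta$ each, except for an additional $(n/(n+1))^k$ at $u_k$.*

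*Proof.* Let $\mathcal C$ be the compact convex set of paths that are $\theta$-near $\alpha'$ on $W$, and stop if it is empty. Choose $o^i\in\mathcal C$ such that $o^i_{u_i}$ is the centroid of $\mathcal C_{u_i}=\{w_{u_i}:w\in\mathcal C\}$. Put $\beta=n/(n+1)$.

We describe the pseudo-path as a convex combination of a searching part and of locked parts. Initially the searching part has weight $1$, and on the first interval it passes from $[y,e]$ to $[o^1,e_1]$. At time $u_i$, stop if $z_{u_i}\notin\mathcal C_{u_i}$. Otherwise, (2.1) gives $y^i\in\mathcal C$ with
$$o^i_{u_i}=(1-\beta)z_{u_i}+\beta y^i_{u_i}.$$
The fraction $1-\beta$ of the searching part becomes locked and follows $[z,e_i]$ from now on. If $i<k$, the rest passes from $[y^i,e_i]$ to $[o^{i+1},e_{i+1}]$ on the next interval. If $i=k$, the rest, which has weight $\beta^k$, jumps to $[z,e_k]$.

Lemma 4.2 gives $|e_i-e^*|\le2i\theta$. The final point is $[z,e']_{u_k}$, where $e'$ is a convex combination of the $e_i$. □

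We refer to this rule as *merging* with $z$.

## 5 Tracking

**Theorem 5.1.** *For all $n$ and $\varepsilon>0$ there is $J$ such that every convex system of dimension $n$ has a follower with at most $J$ grid points and defect at most $\varepsilon$.*

*Proof.* We prove by downward induction on $r$ that the assertion holds for systems with an $(r,L)$-frame, with $J$ depending on $n,r,L,\varepsilon$. For $r=n+1$ there is nothing to prove, and the case $r=0$ is the theorem. Assume the assertion for $r+1$, and fix an $(r,L)$-frame with $L\ge1$.

*Step 1: Constants and blocks.* Put $\mu=\min\{\varepsilon,1\}/8$ and $\kappa=10^{-6}\mu^4/L^2$. Let $\mathcal N$ be a finite $\kappa$-net of the ball of radius $L$ in $\mathbb R^r$, and let $H=|\mathcal N|+|\mathcal N|^2$. Starting from $N_0=1$, define for $\ell=0,\dots,H$
$$\chi_\ell=\frac{\kappa}{(H+1)N_\ell},\qquad\theta_\ell=\frac{\chi_\ell}{2k_\ell+2},\qquad N_{\ell+1}=(2b_\ell+1)N_\ell,$$
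where the integers $b_\ell>k_\ell$ are chosen so that
$$\Big(\frac n{n+1}\Big)^{k_\ell}\le\chi_\ell,\qquad\frac{(|\mathcal N|+1)(k_\ell+2)L}{\theta_\ell(b_\ell-k_\ell)}\le\chi_\ell. \tag{5.1}$$
The number $\delta$ of Lemma 4.2 will be fixed in Step 5. None of the constants above depends on it.

Cut time from left to right into shortest mixing intervals, called *blocks*. A block is a single step, or an interval with an $(r+1,L')$-frame followed by one step. What remains after the last block is a point or has an $(r+1,L')$-frame. The induction hypothesis therefore applies to each block and to the remainder, at any accuracy. We give the remainder a follower of defect at most $\mu$. From now on we assume that the time interval is a union of blocks.

*Step 2: A tree of bounded size.* A *stretch* is a union of consecutive blocks. For a stretch $Q$, define two sets.

- $\mathrm{Wait}(Q)$ consists of all $\alpha\in\mathcal N$ such that some path is $2\kappa$-near $\alpha$ on $Q$.
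- $\mathrm{Move}(Q)$ consists of all $(\alpha,\alpha')\in\mathcal N^2$ such that some path is $2\kappa$-near $\alpha$ on a block of $Q$ and $2\kappa$-near $\alpha'$ on a later block of $Q$.

For each element of these sets we fix a witness, that is, a path and, in the second case, two blocks. As $Q$ grows, the first set decreases and the second increases. Thus the *rank* $|\mathcal N\setminus\mathrm{Wait}(Q)|+|\mathrm{Move}(Q)|\le H$ is monotone, and nested stretches of equal rank have the same two sets.

The root of the tree is the whole interval. A node $Q$ at depth $\ell$ is cut from left to right into shortest stretches $Q_1,\dots,Q_m$ of the same rank as $Q$, called *pieces*, and a possibly empty remainder of smaller rank. If $m\le2b_\ell$, all pieces are *retained*. Otherwise the node is *long*. Then only its first $b_\ell$ and last $b_\ell$ pieces are retained, and the others form its *core*.

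The children of $Q$ are its remainder and its retained pieces with their last blocks removed, whenever these are nonempty. They have smaller rank than $Q$. Hence the tree has depth at most $H$ and at most $N_\ell$ nodes at depth $\ell$. The sum of $\chi_\ell$ over all nodes is at most $\kappa$. Every block lies in a core or is the last block of a retained piece.

*Step 3: Detours.* Consider a long node $Q$ at depth $\ell$, and drop the index $\ell$. Choose $i$ uniformly from $\{1,\dots,b\}$. Choose $j$ uniformly among the $b-k$ indices for which $W=Q_j\cup\dots\cup Q_{j+k}$ lies in the last $b$ pieces. Let $\sigma$ and $\tau$ be the initial times of $Q_i$ and $W$. The *detour* of $Q$ runs from $\sigma$ to the end of $W$. It is executed unless $Q$ lies in the detour of an ancestor. The executed detours do not overlap, and they cover all cores.

Call a path $y$ *calm* at $Q$ if it is $\theta$-near $\bar y_\sigma$ on $Q_i$ and $\theta$-near $\bar y_\tau$ on $W$. Since $\bar y$ has variation at most $L$, a fixed path violates the first condition for at most $L/\theta$ values of $i$. It violates the second for at most $(k+1)L/\theta$ values of $j$. Call the random choices *good* for a leader $z$ if, at every long node $Q$, the leader and all witnesses of $\mathrm{Wait}(Q)$ are calm. By (5.1), for each fixed $z$ the choices are good with probability at least $1-\kappa$.

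We now define a pseudo-path for each outcome of the random choices. It first jumps from the leader to $[z,0]$. Outside the detours it follows $[z,e]$ with a constant offset. At the terminal time it jumps back to the leader. If one of the instructions below cannot be carried out, or if a merging stops, it *gives up*: it continues along some path, without observations, until the terminal jump.

Suppose that a detour is entered at $[z,e]_\sigma$. Write $\Delta y=\bar y_\tau-\bar y_\sigma$ for any path $y$. Choose $\alpha\in\mathcal N$ with $|\bar z_\sigma-\alpha|\le\kappa$. Among all calm paths with $|\bar y_\sigma-\alpha|\le2\kappa$, let $y$ minimize
$$\Phi(y)=e\cdot\Delta y+|\Delta y|^2 .$$
Choose a path $z^\circ$ with $z^\circ_\sigma=z_\sigma$ that is $\theta$-near $\bar z_\sigma$ on $Q_i$. On $Q_i$, pass from $[z^\circ,e]$ to $[y,e_1]$, and then follow the latter path. At time $\tau$, observe $\Delta z$ and distinguish two cases.

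(a) If $|\Delta z|\le\sqrt\kappa$, stay on $[y,e_1]$ and merge with $z$ on the last $k$ blocks of $W$.

(b) If $|\Delta z|>\sqrt\kappa$, choose $\alpha'\in\mathcal N$ with $|\bar z_\tau-\alpha'|\le\kappa$. Let $(v,B,B')$ be the witness of $(\alpha,\alpha')\in\mathrm{Move}(Q_j)$, and let $w$ be the witness of $\alpha'\in\mathrm{Wait}(Q)$. On $B$, pass from $[y,e_1]$ to $[v,e_2]$. On $B'$, pass from $[v,e_2]$ to $[w,e_3]$. Finally, merge with $z$ on the last $k$ blocks of $W$, all of which lie after $Q_j$.

*Step 4: Offsets.* We show that the pseudo-path does not give up when the choices are good. We also show, by induction over the executed detours, that $|e|^2\le43L\sqrt\kappa\le\mu^2/20$ between detours.

The leader itself is a possible choice of $z^\circ$ and a candidate for $y$. Since it is calm,
$$\alpha\in\mathrm{Wait}(Q_i)=\mathrm{Wait}(Q),\quad\alpha'\in\mathrm{Wait}(Q_j)=\mathrm{Wait}(Q),\quad(\alpha,\alpha')\in\mathrm{Move}(Q)=\mathrm{Move}(Q_j).$$
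Hence all required witnesses exist. The witness of $\alpha\in\mathrm{Wait}(Q)$ is another candidate for $y$, with displacement at most $4\kappa$. Thus $\Phi(y)\le\Phi(z)$ and $\Phi(y)\le5\kappa$. These inequalities imply
$$|e+\Delta y|^2\le|e|^2+2\Phi(y)\le|e|^2+10\kappa, \tag{5.2}$$
$$|e+\Delta y-\Delta z|^2\le|e|^2+2\Phi(y)-2\Phi(z)+4|\Delta z|^2\le|e|^2+4|\Delta z|^2 . \tag{5.3}$$
In particular, $|e+\Delta y|\le\mu/4$.

Let $e^{\rm new}$ be the offset at the end of the detour. The first passage, with $\rho=\theta$, gives $|e_1-(e+\bar z_\sigma-\bar y_\sigma)|\le2\theta$.

In case (a), apply Lemma 4.3 with the centres $\bar y_\tau$ and $\bar z_\tau$. It gives
$$|e^{\rm new}-(e+\Delta y-\Delta z)|\le(2k+2)\theta=\chi .$$

In case (b), the first of the two further passages has the centres $\bar y_\tau,\alpha$, and the second has both centres equal to $\alpha'$. With $\rho=2\kappa$, they give
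$$|e_2-(e+\Delta y)|\le5\kappa+2\theta,\qquad|e_3-e_2|\le4\kappa .$$
The merging has the centres $\bar w_\tau$ and $\bar z_\tau$, which are at most $3\kappa$ apart. Hence
$$|e^{\rm new}-(e+\Delta y)|\le12\kappa+\chi\le13\kappa .$$

All offsets that occur have norm below $\mu/2$, so the size conditions of both lemmas hold. Using (5.3) in case (a), and (5.2) with $\kappa<\sqrt\kappa\,|\Delta z|$ in case (b), we obtain in either case
$$|e^{\rm new}|^2\le|e|^2+40\sqrt\kappa\,|\Delta z|+3\chi .$$
Over the executed detours, the numbers $|\Delta z|$ sum to at most $L$ and the numbers $\chi$ sum to at most $\kappa$. This proves the bound on $|e|$.

*Step 5: Information and defect.* Average the pseudo-path over the random choices. Call a block *exposed* if it is the last block of a retained piece, or one of the last $k_\ell$ blocks of a possible interval $W$. Let $S_0$ consist of the endpoints of the whole interval, of the retained pieces, of the exposed blocks, and of the witness blocks of the retained pieces. The size of $S_0$ is bounded in terms of the constants of Step 1. We fix $\delta$ so that $2\delta$ times this bound is at most $\mu$.

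The averaged pseudo-path jumps only in $S_0$. On exposed blocks it depends on the past of the leader. Elsewhere it depends only on the leader up to the last preceding point of $S_0$. The contributions to $\sum_u\sup_z\|y_u^+-y_u^-\|_u$ are at most

- $2\mu$ from the initial jump and the regular terminal jump;
- $\mu$ from the passages, including those within mergings;
- $\kappa$ from the additional jumps in Lemma 4.3, whose locations do not depend on $z$;
- $\kappa$ from the terminal jump after giving up.

Their sum is at most $4\mu$.

On each exposed block, the averaged pseudo-path is a path. Replace it there by its image under a follower for that block with defect at most $\mu/|S_0|$. By Step 1, this follower has a grid of bounded size. The result is a follower whose grid is the union of $S_0$ and these grids. Including the remainder from Step 1, its defect is at most $6\mu\le\varepsilon$. □

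Lemma 2.3 removes the jumps and gives the following statement.

**Corollary 5.2.** *For all $n$ and $\varepsilon>0$ there is $J$ with the following property. Every convex system $K$ of dimension $n$ on $[s,t]$ has a grid of at most $J$ points and a Borel map $z\mapsto\hat z$ of $K$ into itself such that $\hat z_u$ depends only on $(z_v)_{v\le\downarrow u}$, and $\|\hat z_t-z_t\|_t\le\varepsilon$.*

**Remark 5.3.** Consider a discrete-time stochastic program whose state trajectories must lie in $K$. Corollary 5.2 converts every adapted policy into a feasible policy with at most $J$ stages and almost the same terminal state, in every scenario. The number $J$ does not depend on the horizon, and the grid does not depend on the filtration or the objective.

## 6 Stage-aggregation

Fix $R>0$ and $\varepsilon\in(0,1)$. Put $M=\psi(2R,2R)$ and $\boldsymbol\zeta^*=\sup_t|\boldsymbol\zeta_t|$, and assume that $\mathrm E|\boldsymbol\zeta_T|\le R$. We first reduce the data to finitely many values.

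Let $p=\lceil2/\varepsilon^2\rceil$ and $\tau_i=iT/p$. Let $\mathcal Z$ be the set of points of the lattice $(\varepsilon R/\sqrt d)\mathbb Z^d$ that have norm at most $R$. Its size depends only on $d$ and $\varepsilon$. For $t\in[\tau_i,\tau_{i+1})$, define $\hat{\boldsymbol\zeta}_t=(\hat{\boldsymbol\eta}_t,\hat{\boldsymbol\xi}_t)\in\mathcal Z$ by rounding the coordinates of $\boldsymbol\zeta_{\tau_i}$ towards zero if $|\boldsymbol\zeta_{\tau_i}|\le R$. Otherwise put $\hat{\boldsymbol\zeta}_t=0$. Let $\hat G$ be the objective $G$ with $\hat{\boldsymbol\zeta}$ in place of $\boldsymbol\zeta$, and set
$$D=12\varepsilon MT+2T\,\mathrm E[\boldsymbol\Psi;\ \boldsymbol\zeta^*>R].$$

**Lemma 6.1.** *Let the Borel maps $a,b$ send each interval $[\tau_i,\tau_{i+1})$ into its closure. If $\boldsymbol x_t\in\Gamma(t)$, then*
$$\mathrm E\int_0^T|c(\boldsymbol x_t,\boldsymbol\eta_{a(t)},t)-c(\boldsymbol x_t,\hat{\boldsymbol\eta}_t,t)|+\pi\cdot|f(\boldsymbol x_t,\boldsymbol\xi_{b(t)},t)-f(\boldsymbol x_t,\hat{\boldsymbol\xi}_t,t)|\,dt\le D .$$

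*Proof.* On $\{\boldsymbol\zeta^*>R\}$ the integrand is at most $2\boldsymbol\Psi$. On the complement we use a Lipschitz estimate. A convex function bounded in modulus by $M$ on the ball of radius $2R$ is $2M/R$-Lipschitz on the ball of radius $R$. Apply this to $-c$ and to $y\cdot f$ for $0\le y\le\pi$. The integrand is then at most
$$\tfrac{2M}R|\boldsymbol\zeta_{a(t)}-\hat{\boldsymbol\zeta}_t|+\tfrac{4M}R|\boldsymbol\zeta_{b(t)}-\hat{\boldsymbol\zeta}_t| .$$

Let $\phi(\zeta)=|\zeta|^2$ for $|\zeta|\le R$, and $\phi(\zeta)=2R|\zeta|-R^2$ otherwise. This function is convex with bounded gradient. The remainder in its first-order expansion is nonnegative, and equals the squared distance when both points lie in the ball. The martingale property therefore gives, for $t\in[\tau_i,\tau_{i+1}]$,
$$\mathrm E\big[|\boldsymbol\zeta_t-\boldsymbol\zeta_{\tau_i}|^2;\ \boldsymbol\zeta^*\le R\big]\le\mathrm E\phi(\boldsymbol\zeta_{\tau_{i+1}})-\mathrm E\phi(\boldsymbol\zeta_{\tau_i}).$$
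The right-hand sides sum to at most $2R^2$. By the Cauchy–Schwarz inequality and the choice of the lattice,
$$\int_0^T\mathrm E\big[|\boldsymbol\zeta_{a(t)}-\hat{\boldsymbol\zeta}_t|;\ \boldsymbol\zeta^*\le R\big]\,dt\le RT\sqrt{2/p}+\varepsilon RT\le2\varepsilon RT .$$
The same estimate holds for $b$. □

Thus replacing the data by $\hat{\boldsymbol\zeta}$ changes each of the three objectives of Section 3 by at most $D$, provided that the grid contains all $\tau_i$.

**Proposition 6.2.** *There is a grid $S_0\supset\{\tau_0,\dots,\tau_p\}$, independent of the data process and of size bounded in terms of $n,d,\varepsilon$, with the following property. For all small $\rho>0$, let $\boldsymbol x^\rho$ be a random element of $\mathcal K$ whose restriction to $[0,s+\rho]$ is $\mathcal F_{s+\rho}$-measurable for each $s\in S_0\setminus\{T\}$. Then there is a random element $\boldsymbol x$ of $\mathcal K$ such that*
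$$\hat G(\boldsymbol x)\le\liminf_{\rho\downarrow0}\hat G(\boldsymbol x^\rho)+\varepsilon MT,$$
*and whose restriction to $[0,s']$ is $\mathcal F_{s+}$-measurable for all consecutive points $s<s'$ of $S_0$.*

*Proof.* Partition $[0,T]$ into $2^N$ equal intervals. Adjoin to the state $z_u(x)$ a coordinate $w^{i,\alpha}$ for each $i<p$ and $\alpha\in\mathcal Z$. Require that $w_0=0$ and that, for consecutive partition points $u'<u$,
$$\int_Ag(x_t,\alpha,t)\,dt\le w_u^{i,\alpha}-w_{u'}^{i,\alpha}\le M|A|,\qquad A=[u',u]\cap[\tau_i,\tau_{i+1}]. \tag{6.1}$$
The integrals are convex and weakly lower semicontinuous in $x$. We therefore obtain a convex system of dimension $n+p|\mathcal Z|$. Corollary 5.2, with accuracy $\varepsilon/2$, provides a grid $S^{(N)}$ of bounded size. Along a subsequence these grids converge in the Hausdorff metric to a finite set with the same size bound. Let $S_0$ be the union of this set and the points $\tau_i$.

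Given $\rho$, choose $N$ such that $T2^{-N}\le\rho$ and every point of $S^{(N)}$ is within $\rho$ of $S_0$. Regard $\boldsymbol x^\rho$ as a leader, with equality in the first part of (6.1). Apply the map of Corollary 5.2, and realize each step of the image by a control. This gives a random element $\tilde{\boldsymbol x}^\rho$ of $\mathcal K$.

In each scenario, the linear function $\sum_iw_T^{i,\alpha_i}$, with $\alpha_i=\hat{\boldsymbol\zeta}_{\tau_i}$, takes values in $[-MT,MT]$ on the terminal set. It equals the cost of the leader, and it bounds the cost of the image from above. Hence
$$\hat G(\tilde{\boldsymbol x}^\rho)\le\hat G(\boldsymbol x^\rho)+\varepsilon MT .$$

Let $s<s'$ be consecutive points of $S_0$. The grid $S^{(N)}$ has no point in $(s+\rho,s'-\rho)$. Thus the restriction of $\tilde{\boldsymbol x}^\rho$ to $[0,s'-3\rho]$ depends only on the leader up to time $s+\rho$, and is $\mathcal F_{s+\rho}$-measurable.

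Take a sequence $\rho\downarrow0$ that realizes the limit inferior and along which $\tilde{\boldsymbol x}^\rho$ converges weakly in $L^2$. The limit $\boldsymbol x$ has paths in $\mathcal K$. For every small $\rho$, its restriction to $[0,s'-3\rho]$ is $\mathcal F_{s+\rho}$-measurable, because this condition defines a closed subspace. The required measurability follows, and the cost estimate follows from weak lower semicontinuity. □

The lower bounding problem has a second advantage besides foresight: it pays only for violations of the conditional mean of the constraints. We now remove this advantage. For a grid $S$ and small $\rho>0$, write
$$S^\rho=S\cup\{s+\rho:\ s\in S,\ s<T\}.$$

**Proposition 6.3.** *There is a grid $S\supset S_0$, independent of the data process and of size bounded in terms of $n,d,\varepsilon$, such that for all small $\rho$ there is $\boldsymbol x^\rho$ as in Proposition 6.2 with*
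$$\hat G(\boldsymbol x^\rho)\le\underline V(S^\rho)+D+2\varepsilon MT .$$

*Proof.* Let $S$ be the union of $S_0$ and the uniform grid of mesh $T/p'$, where $p'$ is chosen below. Let $\boldsymbol x$ attain $\underline V(S^\rho)$. The points $\tau_i$ and $s+\rho$, $s\in S_0\setminus\{T\}$, divide $[0,T]$ into at most $J_0=2|S_0|$ intervals. Put $\delta=\varepsilon/(4(n+1)J_0)$.

Consider one such interval $[a,b]$. Cover the set of pairs $(z_a(x),z_b(x))$, $x\in\mathcal K$, by nonempty compact convex subsets, called cells, of diameter at most $\delta$ in both $\|\cdot\|_a$ and $\|\cdot\|_b$. The number of cells can be bounded by some $m=m(n,\delta)$. For a cell $A$ and $\alpha=(\eta,\xi)\in\mathcal Z$, consider
$$\Lambda^\alpha(x,y)=\int_a^bc(x_t,\eta,t)+y_t\cdot f(x_t,\xi,t)\,dt .$$
Here $x\in\mathcal K$ has its pair of states in $A$, and $y$ is a deterministic function with $0\le y_t\le\pi$. Both sets are convex and weakly compact. By the minimax theorem [14], there is a saddle point $(x^{A,\alpha},y^{A,\alpha})$.

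On the event that the states of $\boldsymbol x$ lie in $A$ and $\hat{\boldsymbol\zeta}_a=\alpha$, we obtain
$$\begin{aligned}\int_a^bg(x_t^{A,\alpha},\alpha,t)\,dt&\le\Lambda^\alpha(\boldsymbol x,y^{A,\alpha})\\&\le\int_a^bc(\boldsymbol x_t,\hat{\boldsymbol\eta}_t,t)+\pi\cdot[\mathrm E(f(\boldsymbol x_t,\hat{\boldsymbol\xi}_t,t)\mid\mathcal F_{\downarrow t})]^+\,dt+|\boldsymbol E^{A,\alpha}|,\end{aligned} \tag{6.2}$$
where $\downarrow$ refers to $S^\rho$ and
$$\boldsymbol E^{A,\alpha}=\int_a^by_t^{A,\alpha}\cdot\big(f(\boldsymbol x_t,\xi,t)-\mathrm E(f(\boldsymbol x_t,\xi,t)\mid\mathcal F_{\downarrow t})\big)\,dt .$$
We used here that $\hat{\boldsymbol\zeta}_a$ is $\mathcal F_a$-measurable and that $a\in S^\rho$.

The contributions of the intervals of $S^\rho$ to $\boldsymbol E^{A,\alpha}$ are martingale differences. Each has standard deviation at most $M$ times the length of its interval. Thus $\mathrm E|\boldsymbol E^{A,\alpha}|\le MT/\sqrt{p'}$. Choose $p'\ge(J_0m|\mathcal Z|/\varepsilon)^2$. The sum of these expectations over all intervals, cells and values $\alpha$ is then at most $\varepsilon MT$.

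On each $[a,b)$, use the control $x^{A,\alpha}$ for $\alpha=\hat{\boldsymbol\zeta}_a$ and the first cell $A$ that contains the states of $\boldsymbol x$. This choice is $\mathcal F_b$-measurable. By (6.2) and Lemma 6.1, the resulting control has $\hat G$-value at most $\underline V(S^\rho)+D+\varepsilon MT$. Its state jumps have norm at most $2\delta$. Apply (3.2) with $\lambda\le\varepsilon/2$. The repaired control $\boldsymbol x^\rho$ is still $\mathcal F_b$-measurable on $[0,b)$. By convexity, the repair increases the cost by at most $2\lambda MT\le\varepsilon MT$. □

The two propositions combine to give the main result.

**Theorem 6.4.** *For all $n,d$ and $\varepsilon>0$ there is $J=J(n,d,\varepsilon)$ with the following property. For all coefficients satisfying (A1) and every $R>0$, there is a grid $S$ with at most $J$ points such that*
$$\overline V(S)-\liminf_{\rho\downarrow0}\underline V(S^\rho)\le\varepsilon\,T\,\psi(2R,2R)+4T\,\mathrm E[\boldsymbol\Psi;\ \boldsymbol\zeta^*>R]$$
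*for every data process that satisfies (A2), $\mathrm E|\boldsymbol\zeta_T|\le R$, and $\mathcal F_{s+}=\mathcal F_s$ for all $s\in S\setminus\{T\}$.*

*Proof.* Take $S$ and $\boldsymbol x^\rho$ from Proposition 6.3, and $\boldsymbol x$ from Proposition 6.2. Since $\mathcal F_{s+}=\mathcal F_s$ on $S_0\setminus\{T\}$, the policy $\boldsymbol x$ is feasible for the upper bounding problem on $S$. Lemma 6.1 yields
$$\overline V(S)\le\hat G(\boldsymbol x)+D\le\liminf_{\rho\downarrow0}\underline V(S^\rho)+2D+3\varepsilon MT .$$
It remains to replace $\varepsilon$ by $\varepsilon/27$. □

The grid $S^\rho$ has at most $2J$ points. By Example 3.1, the choice of $\rho$ must depend on the law. The condition on the filtration holds, for instance, for Feller processes.

## 7 Convergence

Let $S_1\subset S_2\subset\cdots$ be prescribed grids whose mesh tends to zero, and put
$$\mathcal H_t=\bigvee_j\mathcal F_{\downarrow_jt}.$$
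This σ-algebra equals $\mathcal F_t$ if $t$ belongs to some $S_j$, and $\mathcal F_{t-}$ otherwise. The relevant condition is
$$\mathcal H_t=\mathcal F_{t+}\qquad\text{for every }t\in[0,T). \tag{7.1}$$

**Theorem 7.1.**

*(i) Under (A1), (A2) and (7.1), we have $\overline V(S_j)\to V$.*

*(ii) Let $\boldsymbol\zeta=\boldsymbol\eta$ be a Markov martingale with right-continuous paths having left limits, and let $\mathrm E\boldsymbol\zeta^*<\infty$. If (7.1) fails, then there is a problem with $n=1$ that satisfies (A1) and (A2), and for which $\inf_j\overline V(S_j)>V$.*

*Proof.* (i) Let $\theta>0$. Choose first $R$ and then $\varepsilon$ so that $2D+\varepsilon MT\le\theta$. Apply Proposition 6.2 with every $\boldsymbol x^\rho$ equal to a minimizer of $G$ over $X(\mathbb F)$. We obtain $\boldsymbol x$ with $G(\boldsymbol x)\le V+\theta$. By (7.1), its restriction to $[0,s']$ is $\mathcal H_s$-measurable for consecutive points $s<s'$ of $S_0$.

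On $[s,s')$, define $\boldsymbol x^j=\mathrm E(\boldsymbol x\mid\mathcal F_{\downarrow_js})$. This control is adapted to $\{\mathcal F_{\downarrow_jt}\}$. As $\mathcal K$ is closed and convex, it is pieced together from elements of $\mathcal K$. Martingale convergence shows that $\boldsymbol x^j\to\boldsymbol x$ in measure. It also shows that the state jump at $s'$,
$$\mathrm E(z_{s'}(\boldsymbol x)\mid\mathcal F_{\downarrow_js'})-\mathrm E(z_{s'}(\boldsymbol x)\mid\mathcal F_{\downarrow_js}),$$
tends to zero almost surely.

Fix $\delta>0$. Suppress the first jump whose norm exceeds $\delta$, and continue from there along an element of $\mathcal K$. The modified controls are still adapted, and they still converge in measure. Moreover, $\boldsymbol\zeta_{\downarrow_jt}$ and $\boldsymbol\zeta_{\uparrow_jt}$ converge to $\boldsymbol\zeta_t$ almost everywhere. The functions $c$ and $f$ are jointly continuous in the decision and the data [11, Theorems 10.1 and 35.1]. By dominated convergence, the aggregated objective values of the modified controls tend to $G(\boldsymbol x)$.

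Applying (3.2) with $\lambda=(n+1)\delta|S_0|$ gives feasible policies, and hence
$$\limsup_j\overline V(S_j)\le V+\theta+2\lambda T\,\mathrm E\boldsymbol\Psi .$$
Now let $\delta$ and $\theta$ tend to zero.

(ii) Suppose that (7.1) fails at $t_0$, and write $\mathcal H=\mathcal H_{t_0}$. We claim that there are a function $\phi\in C_c^\infty(\mathbb R^d)$ and an interval $I\subset(t_0,T)$ such that
$$\boldsymbol Y=\mathrm E\Big(\frac1{|I|}\int_I\phi(\boldsymbol\eta_t)\,dt\ \Big|\ \mathcal F_{t_0+}\Big)$$
is not $\mathcal H$-measurable.

Otherwise, right-continuity of the paths would make the conditional law of $\boldsymbol\eta_t$ given $\mathcal F_{t_0+}$ measurable with respect to $\mathcal H$, for every $t\in(t_0,T)$. By the Markov property, the same would hold for the conditional law of $(\boldsymbol\eta_u)_{u\ge t}$. Since $\mathcal F_T=\mathcal H\vee\sigma(\boldsymbol\eta_u:u>t_0)$, a monotone class argument would show that conditioning any bounded $\mathcal F_T$-measurable variable on $\mathcal F_{t_0+}$ gives an $\mathcal H$-measurable variable. Then $\mathcal F_{t_0+}=\mathcal H$, a contradiction.

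Use the constraints (3.3) with $\Gamma=[-1,1]$, $h=0$ and $f=0$. Choose $\vartheta\in C_c^\infty(\mathbb R)$ with $\vartheta(x)=x$ on $[-1,1]$, and put
$$c(x,\eta,t)=\frac{1_I(t)}{|I|}\Big(\vartheta(x)\phi(\eta)+Cx^2-C\sqrt{1+|\eta|^2}\Big).$$
For large $C$, this function is convex in $x$ and concave in $\eta$, and $|\boldsymbol Y|\le2C$.

Every policy is constant on $(t_0,T]$. Up to an additive term that does not depend on the policy, its $G$-value is $\mathrm E(\boldsymbol x\boldsymbol Y+C\boldsymbol x^2)$, where $\boldsymbol x$ now denotes this constant. The choice $\boldsymbol x=-\boldsymbol Y/(2C)$ is feasible in the original problem. In the upper bounding problems, the constant is $\mathcal H$-measurable, and the objective is at least $G$ by Jensen's inequality. Consequently,
$$\overline V(S_j)-V\ge\frac{\mathrm E\boldsymbol Y^2-\mathrm E\big(\mathrm E(\boldsymbol Y\mid\mathcal H)^2\big)}{4C}>0\qquad\text{for all }j.\qquad\square$$

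In particular, the upper bounds converge along all nested grids with vanishing mesh when the data generate a Brownian filtration. This covers the hydropower and swing option examples of [10].

## A Dependence on the dimension

The following construction shows that $J$ cannot be polynomial in $n$, even if the grid may depend on the law. It uses a standard way of approximating a matrix by one of low rank through random projection; see [1].

**Proposition A.1.** *For every $N=2^q$, $q\ge1$, there is a linear problem with $n=O(q^3)$, $d=1$, $T=3$ and $\psi(6,6)\le12$, driven by a Markov martingale with $|\boldsymbol\eta_t|\le3$ and right-continuous filtration, such that $\overline V(S)\ge V+0.3$ for every grid with at most $N/2$ points. Consequently, $J(n,1,1/200)\ge\exp(\Omega(n^{1/3}))$.*

*Proof.* Write $i,j\in\{0,\dots,N-1\}$ with $q$ binary digits. Let $a_j$ be the indicator vector of the words $w$ such that $w1$ is a prefix of $j$. Let $b_i$ be the indicator vector of the words $w$ such that $w0$ is a prefix of $i$. Then $a_j\cdot b_i=1_{\{j>i\}}$, and all these vectors have squared norm at most $q$.

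By the Johnson–Lindenstrauss lemma [5], some linear map into a space of dimension $O(q^3)$ preserves the squared norms of all vectors $a_j\pm b_i$ within a factor $1\pm1/(10q)$. The images $v_j$ and $u_i$ therefore satisfy
$$|v_j\cdot u_i-1_{\{j>i\}}|\le0.1 . \tag{A.1}$$

Put $A_i=[i/N,(i+1)/N)$ and $A_i'=[2-(i+1)/N,\,2-i/N)$, so that the intervals $A_i'$ occur in reverse order. The controls are rates $\nu_t\in[0,N]$ and $\sigma_t\in[-\nu_t,\nu_t]$. Write $\lambda_i=\int_{A_i}\nu_t\,dt$ and $\mu_i=\int_{A_i'}\nu_t\,dt$. We require that $\nu=0$ on $[2,3]$ and
$$\sum_i\lambda_i=\sum_i\mu_i=1,\qquad\sum_i\lambda_iv_i=\sum_i\mu_iv_i . \tag{A.2}$$
These constraints take the form (3.1) if the running integrals are included among the decision variables and restricted by $\Gamma$. The cost rate is $-y_t\eta$ on $[2,3]$ and zero before, where $y_t=\int_0^t\sigma_s\,ds\in[-2,2]$. We take $f=0$. By (A.1) and (A.2),
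$$\sum_{j>i}\lambda_j-\sum_{j>i}\mu_j\le0.2\qquad\text{for all }i. \tag{A.3}$$

Let $\boldsymbol i$ be uniformly distributed and let $\boldsymbol\epsilon_1,\boldsymbol\epsilon_2$ be random signs, all independent. Fix distinct numbers $r_i\in[0.9,1)$. The process $\boldsymbol\eta$ is zero until it jumps by $r_{\boldsymbol i}\boldsymbol\epsilon_1$ at the start of $A_{\boldsymbol i}$. It then jumps by $2\boldsymbol\epsilon_2$ at the start of $A'_{\boldsymbol i}$. This is a Markov martingale, because its value between the jumps determines $\boldsymbol i$.

For an adapted policy, the expected payoff is $\mathrm E(\boldsymbol y_T\boldsymbol\eta_T)$, both in the original and in the upper bounding problem. The policy with $\lambda_{\boldsymbol i}=\mu_{\boldsymbol i}=1$ and $\boldsymbol y_T=\boldsymbol\epsilon_1+\boldsymbol\epsilon_2$ is feasible in the original problem. Hence $V\le-2.9$.

Now consider a policy for the upper bounding problem, and condition on $\boldsymbol i=i$. Controls used before $A_i'$ are independent of $\boldsymbol\epsilon_2$, so they earn at most $1$ per unit of $\int\nu$. The remaining mass $1-\sum_{j>i}\mu_j$ is also independent of $\boldsymbol\epsilon_2$. It earns at most $\mathrm E(|\boldsymbol\eta_T|\mid\boldsymbol i,\boldsymbol\epsilon_1)=2$ per unit. Thus the conditional payoff is at most $3$.

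If $A_i$ contains no grid point, the controls up to the end of $A_i$ are independent of both signs and earn nothing on average. By (A.3), the conditional payoff is then at most
$$\mathrm E\Big(\sum_{j>i}\lambda_j+\sum_{j>i}\mu_j+2\Big(1-\sum_{j>i}\mu_j\Big)\ \Big|\ \boldsymbol i=i\Big)\le2.2 .$$
If $|S|\le N/2$, this case has probability at least $1/2$. Therefore $\overline V(S)\ge-2.6$.

Finally, for $R=3$ and $\varepsilon=1/200$, the right-hand side in Theorem 6.4 is at most $0.18$. The grid of that theorem must therefore have more than $N/2$ points. Adding dummy variables extends the estimate to all large $n$. □

## References

[1] Alon, N., Lee, T., Shraibman, A., and Vempala, S. The approximate rank of a matrix and its algorithmic applications. In *Proc. 45th ACM Symposium on Theory of Computing* (2013), 675–684.

[2] Basciftci, B., Ahmed, S., and Gebraeel, N. Adaptive two-stage stochastic programming with an application to capacity expansion planning. *Manufacturing Service Oper. Management 26* (2024).

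[3] Birge, J. Aggregation in stochastic linear programming. *Math. Program. 31* (1985), 25–41.

[4] Jakobsen, E. R., Picarelli, A., and Reisinger, C. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. arXiv:1901.01193, 2019.

[5] Johnson, W. B., and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math. 26* (1984), 189–206.

[6] Kayacık, S. E., Basciftci, B., Schrotenboer, A. H., and Ursavas, E. Adaptive multistage stochastic programming. arXiv:2401.07701, 2024.

[7] Kechris, A. S. *Classical Descriptive Set Theory.* Springer, New York, 1995.

[8] Krasovskii, N. N., and Subbotin, A. I. *Game-Theoretical Control Problems.* Springer, New York, 1988.

[9] Kuhn, D. Aggregation and discretization in multistage stochastic programming. *Math. Program. A 113*, 1 (2008), 61–94.

[10] Kuhn, D. An information-based approximation scheme for stochastic optimization problems in continuous time. Preprint, October 30, 2008. Published in *Math. Oper. Res. 34*, 2 (2009).

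[11] Rockafellar, R. T. *Convex Analysis.* Princeton University Press, Princeton, 1970.

[12] Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, Cambridge, 2014.

[13] Simon, I. Factorization forests of finite height. *Theoret. Comput. Sci. 72* (1990), 65–94.

[14] Sion, M. On general minimax theorems. *Pacific J. Math. 8* (1958), 171–176.

[15] Wang, C., Estes, A. S., and Richard, J.-P. P. Balancing adaptability and predictability: K-revision multistage stochastic programming. arXiv:2601.12166, 2026.

[16] Wright, S. Primal-dual aggregation and disaggregation for stochastic linear programs. *Math. Oper. Res. 19*, 4 (1994), 893–908.
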